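# A Short Proof of the Separation Theorem for Lyapunov Invariants of Software Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The separation theorem of Roozbehani, Megretski, and Feron certifies that a program avoids an unsafe set. The certificate is a function that satisfies $V(x_+)\le\theta V(x)-\mu$ at nonterminal states and separates initial from unsafe states, with a sign condition when $\theta\ne1$. This paper derives the theorem, for all $\theta,\mu\ge0$, from the single estimate $V(x(t))\le\theta^t\sup_{X_0}V$. The proof takes a few lines and uses no auxiliary result. It covers every run up to and including termination. The conclusion extends past termination exactly when no run steps from a safe terminal state to an unsafe one. This proviso is missing from the original statement but holds in the original modeling languages. The associated optimization-based tests follow as corollaries, with adjustments to their initial conditions, multipliers, and termination claims.

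***Index Terms*—**Software Verification, Lyapunov Invariants, Barrier Certificates.

## I. Introduction

A program can be proved free of a run-time error by exhibiting a function of its variables that stays small along every run and is large wherever the error occurs. Roozbehani, Megretski, and Feron [1] built a verification framework on this principle. Its central result is the separation theorem [1, Theorem 1], from which the tests for overflow, division by zero, and user assertions are derived. Our purpose is to simplify the proof of that theorem.

### A. Overview of Existing Proofs

*1) Formal Methods:* Verification by inductive assertions goes back to Floyd [2], and Cousot [3] searched for such assertions by semidefinite programming. Adjé, Garoche, and Magron [4, Lemma 1] use the invariance of the zero sublevel set of a nonincreasing polynomial. Bailkoski et al. [5, Proposition 1] give a recent short soundness proof for nonincreasing certificates. Both arguments concern the rate $\theta=1$.

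*2) System Theoretic Methods:* Barrier certificates are due to Prajna and Jadbabaie [6]. Kong et al. [7] allow a multiplicative rate and separate at level zero. In discrete time, the geometric bound obtained by iterating a one-step inequality appears in Agrawal and Sreenath [8] and in Ahmadi et al. [9, Section III-A]. There it yields invariance of the set bounded by level zero, for rates at most one.

The theorem of [1] allows every nonnegative rate, separating levels other than zero, and a test on the predecessors of unsafe states. The only earlier proof of the whole statement that we know is the original one. It first bounds an infimum by the larger of two values on a hypothetical unsafe trajectory. It then gives four arguments: for $\theta=1$, for $\theta<1$ on each part of a partition of the initial set, and for $\theta>1$.

We observe that the standard geometric bound replaces all of this. If $a$ and $b$ are the two levels in the theorem, then along every run, up to termination,

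$$V(x(t))\le\theta^t a<b .$$

The first inequality does not depend on the regime of $\theta$. The second concerns three numbers and does not involve the program. No partition of the initial set or monotonicity of $V$ along trajectories is needed. The bound itself is not new; our contribution is the reduction of the entire theorem to it. The paper is arranged as follows:

1. Models and specifications (Section II). We distinguish a run that stops at termination from one that continues.
2. The separation theorem (Section III). Its complete proof is Appendix I. An example shows that the original statement needs a proviso on steps taken after termination.
3. The optimization-based tests (Section IV). These require safe initial states and, for graph models, a restriction on one multiplier. Our termination bounds count steps and differ from the iteration counts in [1]. This material is not used in the main proof.

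## II. Programs as Dynamical Systems

### A. Generic Models

As in [1], a program is a system $\mathcal S(X,f,X_0,X_\infty)$. Here $X$ is a set, finite or infinite, $f:X\to2^X$ is the transition map, and $X_0,X_\infty\subseteq X$ are the initial and terminal states. The terminal set is absorbing: $f(x)\subseteq X_\infty$ for $x\in X_\infty$.

**Definition 1:** A *trajectory* is a finite or infinite sequence with $x(0)\in X_0$ and $x(t+1)\in f(x(t))$. An *execution* is a trajectory that takes no step from a terminal state. Thus an execution may end at a terminal state.

### B. Specifications

Let $X_-\subseteq X$ be the unsafe set, and let $I(x)=\{x\}$. For $h\in\{f,I\}$, put

$$h^{-1}(X_-)=\{x\in X\mid h(x)\cap X_-\ne\varnothing\}.$$

This is $X_-$ itself when $h=I$, and the set of its predecessors when $h=f$. We will refer to the following condition:

**(T)** No trajectory takes a step from $X_\infty\setminus X_-$ into $X_-$.

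Condition (T) holds if $X_-\cap X_\infty=\varnothing$, or if $f(x)\subseteq\{x\}$ at terminal states. The latter is true of both the mixed-integer linear models and the graph models of [1].

## III. Lyapunov Invariants as Certificates

**Definition 2** ([1])**:** For $\theta,\mu\ge0$, a function $V:X\to\mathbb R$ is a *$(\theta,\mu)$-Lyapunov invariant* if

$$V(x_+)\le\theta V(x)-\mu\qquad\forall x\in X\setminus X_\infty,\quad x_+\in f(x).\tag{1}$$

We use the conventions $0^0=1$, $\sup\varnothing=-\infty$, and $\inf\varnothing=+\infty$.

### A. Separating Manifolds

**Theorem 1: Separation.** Let $V$ be a $(\theta,\mu)$-Lyapunov invariant, let $X_-\cap X_0=\varnothing$, and let $h\in\{f,I\}$. Suppose that

$$a:=\sup_{x\in X_0}V(x)\;<\;b:=\inf_{x\in h^{-1}(X_-)}V(x),\tag{2}$$

and that either $\theta=1$ or one of the following holds:

$$\text{(I)}\quad\theta<1\ \text{ and }\ b>0,\qquad\qquad\text{(II)}\quad\theta>1\ \text{ and }\ a\le0 .$$

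Then no execution reaches $X_-$. Moreover, no trajectory reaches $X_-$ if and only if (T) holds.

*Proof:* See Appendix I.

The hypotheses are exactly those of [1, Theorem 1]. That statement speaks of all trajectories and omits (T), while its proof applies (1) along the whole trajectory. Theorem 1 establishes the original conclusion in every instance in which it is true. The next example shows that it can fail.

**Example 1:** Let $X=\{0,1,2,3\}$, $f(k)=\{\min(k+1,3)\}$, $X_0=\{0\}$, $X_\infty=\{1,2,3\}$, and $X_-=\{3\}$. Set $V(0)=V(1)=0$ and $V(2)=V(3)=1$. Inequality (1) constrains only the step $0\to1$, so $V$ is a $(\theta,0)$-Lyapunov invariant for every $\theta\ge0$. For either choice of $h$ we have $a=0$ and $b=1$. All the hypotheses hold, yet the trajectory $0,1,2,3$ reaches $X_-$ after termination.

**Remarks**

- If $V(x_+)\le\theta V(x)$ is also imposed at terminal states, then (T) follows. Apply the theorem with $\mu=0$ and $X_\infty=\varnothing$.
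- A separating set is $\{V\le c\}$, where $c=\max\{a,0\}$ under (I) and $c=a$ otherwise. For nonempty $X_0$ we have $a\le c<b$ and $\theta c\le c$, so steps from nonterminal states preserve this set.

### B. Sharpness and Finite-Time Termination

The proof of Theorem 1 discards $\mu$. Keeping it gives the best possible condition, as well as the termination estimate of [1, Proposition 4] for $\mu>0$. For $B\ge0$, $\mu>0$, and $\mu+(\theta-1)B>0$, define

$$\tau(\theta,\mu,B)=\begin{cases}0,&\theta=0,\\ B/\mu,&\theta=1,\\ \log\big(1+(\theta-1)B/\mu\big)\big/\log\theta,&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition 1:** Fix $\theta,\mu\ge0$, a real number $a$, and $h\in\{f,I\}$. Put $u_t=\theta^ta-\mu\sum_{k=0}^{t-1}\theta^k$.

(a) If $V$ is a $(\theta,\mu)$-Lyapunov invariant with $V\le a$ on $X_0$, then $V(x(t))\le u_t$ along every execution. If in addition $a\le0$, $\tau(\theta,\mu,B)$ is defined, and $V(x(t))\ge-B$, then $t\le\tau(\theta,\mu,B)$.

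(b) Let $b>a$. Consider all systems with $X_-\cap X_0=\varnothing$ that have a $(\theta,\mu)$-Lyapunov invariant satisfying $V\le a$ on $X_0$ and $V\ge b$ on $h^{-1}(X_-)$. The executions of all these systems avoid $X_-$ if and only if $u_t<b$ for every $t\ge0$.

*Proof:* See Appendix II.

## IV. Certificates Computed by Convex Optimization

The relaxations in this section are those of [1]. Write $\operatorname{He}(M)=M+M^T$.

### A. Mixed-Integer Linear Models

Given matrices $F$ and $H$, call a column vector $z=(x,w,v,1)$ *admissible* if $Hz=0$, the entries of $x$ and $w$ lie in $[-1,1]$, and those of $v$ lie in $\{-1,1\}$. The successors of $x$ are the vectors $Fz$ with $z=(x,w,v,1)$ admissible. A state is terminal if it has no successor. Define matrices $L_1,\dots,L_5$ by

$$L_1z=(Fz,1),\quad L_2z=(x,1),\quad L_3z=(x,w),\quad L_4z=v,\quad L_5z=1 .$$

A *multiplier* is a matrix

$$M=\operatorname{He}(YH)+L_3^TDL_3+L_4^TD'L_4-(\operatorname{Tr}D+\operatorname{Tr}D')L_5^TL_5,$$

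where $Y$ is arbitrary, $D$ and $D'$ are diagonal, and $D\succeq0$.

**Corollary 1** (cf. [1, Theorem 2])**:** Let the diagonal matrix $\alpha\succ0$ specify the overflow limits, and let $\Lambda=\operatorname{diag}\{\alpha^{-2},-1\}$. Suppose that $V(x)=(x,1)^TP(x,1)$ is nonpositive on $X_0$. Suppose also that, for some $\theta,\mu\ge0$ and multipliers $M_1,M_2$,

$$L_1^TPL_1-\theta L_2^TPL_2\preceq M_1-\mu L_5^TL_5,\qquad L_1^T\Lambda L_1-L_2^TPL_2\preceq M_2 .\tag{4}$$

Then $\|\alpha^{-1}x(t)\|_2\le1$ for $t\ge1$ on every trajectory. Hence no overflow occurs if the initial states respect the limits. If $\mu>0$ and $\mu+\theta>1$, every trajectory has at most $\tau(\theta,\mu,1)+1$ steps.

*Proof:* See Appendix II.

### B. Graph Models

A graph model is a finite directed multigraph with node set $\mathcal N$, start node $\emptyset$, and terminal node $\Join$. Its states are pairs $(i,x)$, and $X_0=\{\emptyset\}\times X_\emptyset$. Each edge $e$ carries a set $R_e$ of allowed pairs $(x,x_+)$. The only move from $\Join$ is the identity.

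Assign a function $\sigma_i$ to each node and numbers $\theta_e,\mu_e\ge0$ to each edge. For every edge $e$ from $i\ne\,\Join$ to $j$, require

$$\sigma_j(x_+)\le\theta_e\sigma_i(x)-\mu_e\qquad\forall(x,x_+)\in R_e .\tag{5}$$

For a simple cycle $\mathcal C$ avoiding $\Join$, let $|\mathcal C|$ be its length, $\theta(\mathcal C)=\prod_{e\in\mathcal C}\theta_e$, and $\mu(\mathcal C)=\max_{e\in\mathcal C}\mu_e$.

**Corollary 2** (cf. [1, Corollary 2])**:** Assume (5) and $\sigma_\emptyset\le0$ on $X_\emptyset$.

(a) Every state $(i,x)$ of every trajectory satisfies $\sigma_i(x)\le0$.

(b) Suppose that each such cycle $\mathcal C$ has a bound $B_{\mathcal C}\ge0$ with $\sigma_i(x)\ge-B_{\mathcal C}$ whenever an execution takes a step from $(i,x)$ with $i$ on $\mathcal C$. Suppose also that $\mu(\mathcal C)>0$ and $\mu(\mathcal C)+(\theta(\mathcal C)-1)B_{\mathcal C}>0$. With $\tau_{\mathcal C}=\tau(\theta(\mathcal C),\mu(\mathcal C),B_{\mathcal C})$, every execution has at most

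$$|\mathcal N|-1+\sum_{\mathcal C}|\mathcal C|\,(\tau_{\mathcal C}+1)\tag{6}$$

steps.

*Proof:* See Appendix II.

**Remarks**

- The sum-of-squares conditions of [1, Theorem 3] certify the hypotheses of (a), together with $\sigma_i>0$ on the unsafe states. That theorem therefore follows from (a).
- The matrix inequalities of [1, Theorem 4] bound the two quantities
$$\sigma_j(x_+)-\theta_e\sigma_i(x)+\mu_e,\qquad\|\alpha_j^{-1}x_+\|_2^2-1-\sigma_i(x)\tag{7}$$
by sums of multiplier terms in $z=(x,w,1)$. These terms are nonpositive on the edge, except possibly $2z^TZG(x,1)$. Here $G(x,1)\ge0$ is the guard and $Z$ is entrywise nonpositive. This term is also nonpositive if $Z$ vanishes outside its last row. With that restriction and $\sigma_\emptyset\le0$ on $X_\emptyset$, part (a) excludes overflow at all $t\ge1$, and the bound required in (b) holds with $B_{\mathcal C}=1$.
- In [1], the number of iterations is bounded by $\sum_{\mathcal C}\tau_{\mathcal C}$. This cannot be a count of steps, since it vanishes on acyclic graphs. We prove only (6).

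**Example 2:** Some restriction on $Z$ is necessary. Consider `x = -1/2; while (x <= 0) x = 2*x;` with overflow limit $1$. Take $\sigma_\emptyset=0$, and $\sigma_i=x^2-1$ at the other nodes. Let $\mu_e=0$ throughout, with $\theta_e=0$ on the entry edge and $\theta_e=1$ elsewhere. On the entry and exit edges, both quantities in (7) are nonpositive constants. On the loop both equal $3x^2$, which is the multiplier term for $G=(-1,0)$ and $Z=(-3/2,0)^T$. The unrestricted inequalities are thus feasible, although $x$ reaches $-2$.

## V. Concluding Remarks

The separation theorem reduces to comparing a geometric sequence with a constant. Its three alternatives on $\theta$ are three ways of ensuring $\theta^ta<b$, so they need no separate treatment of trajectories. By Proposition 1, the same comparison with $\mu$ retained is the most that can be inferred about the safety of executions from $\theta$, $\mu$, and the two levels.

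## Appendix I

*Proof of Theorem 1:* Along any execution, (1) and $\theta,\mu\ge0$ give, by induction on $t$,

$$V(x(t))\le\theta^ta .$$

Under (I) we have $\theta^ta\le\max\{a,0\}<b$, and otherwise $\theta^ta\le a<b$. Hence $x(t)\notin h^{-1}(X_-)$. This says that $x(t)\notin X_-$ if $h=I$, and that $x(t+1)\notin X_-$ if $h=f$. Since also $x(0)\notin X_-$, the execution avoids $X_-$.

For the last assertion, (T) is plainly necessary. If it holds, a trajectory can first enter $X_-$ only from a nonterminal state. As $X_\infty$ is absorbing, the trajectory up to that entry would be an execution, which has just been excluded. ∎

## Appendix II

*Proof of Proposition 1:* (a) We have $u_0=a$ and $u_{t+1}=\theta u_t-\mu$, so (1) gives $V(x(t))\le u_t$ by induction. If $a\le0$ and $V(x(t))\ge-B$, then

$$\mu\sum_{k=0}^{t-1}\theta^k\le B .\tag{8}$$

For $\theta=1$ this reads $t\le B/\mu$. For $\theta=0$ it forces $t=0$, because $\mu>B$. Otherwise the left side is $\mu(\theta^t-1)/(\theta-1)$, which is strictly increasing in real $t$ and equals $B$ at $t=\tau(\theta,\mu,B)$.

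(b) If $u_t<b$ for all $t$, then executions avoid $h^{-1}(X_-)$ by (a), and hence avoid $X_-$ as in Appendix I. Conversely, let $u_m\ge b$, so that $m\ge1$. Take $X=\mathbb Z_+$, $f(k)=\{k+1\}$, $X_0=\{0\}$, $X_\infty=\varnothing$, and $V(k)=u_k$. Let $X_-=\{m\}$ if $h=I$, and $X_-=\{m+1\}$ if $h=f$. Then $h^{-1}(X_-)=\{m\}$, all the assumptions hold, and $X_-$ is reached. ∎

*Proof of Corollary 1:* For admissible $z$ and any multiplier $M$, put $y=(x,w)$. Then

$$z^TMz=\sum_kD_{kk}(y_k^2-1)+\sum_kD'_{kk}(v_k^2-1)\le0 .$$

Evaluating (4) at $z$ therefore gives (1) and $\|\alpha^{-1}x_+\|_2^2-1\le V(x)$ for every step. Every trajectory is an execution, so $V(x(t))\le0$ by Proposition 1(a). Consequently $\|\alpha^{-1}x(t+1)\|_2\le1$. If a step is taken at time $t$, then also $V(x(t))\ge-1$. When $\mu>0$ and $\mu+\theta>1$, this gives $t\le\tau(\theta,\mu,1)$. ∎

*Proof of Corollary 2:* Part (a) follows by induction, since (5) and the identity move at $\Join$ both preserve nonpositivity.

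For (b), we compose the inequalities around cycles, in the manner of Shostak's loop residues [10]. Fix an execution. A *visit* to $i$ is a time at which a step is taken from a state $(i,x)$, and its *value* is $-\sigma_i(x)\ge0$. A *chain* is a walk $e_1,\dots,e_m$ with a visit chosen at each successive node, repetitions allowed, whose values satisfy

$$s_k\ge\theta_{e_k}s_{k-1}+\mu_{e_k},\qquad k=1,\dots,m .$$

Consecutive visits of the execution form a chain. Suppose one chain ends at the node where another starts, with final value at most the other's initial value. The two can then be *joined* by dropping the first visit of the second chain.

For a simple cycle $\mathcal C$, let $i_{\mathcal C}$ be the head of an edge with $\mu_e=\mu(\mathcal C)$. If a chain goes once around $\mathcal C$ from $i_{\mathcal C}$, its first and last values $s,s'$ satisfy

$$s'\ge\theta(\mathcal C)s+\mu(\mathcal C)>s .\tag{9}$$

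The strict inequality is affine in $s$ and holds at both ends of $[0,B_{\mathcal C}]$, hence throughout.

We claim that every closed chain with $m\ge1$ has $s_m>s_0$, and reduces to a chain around a simple cycle with the same first and last visits. The proof is by induction on $m$.

- Suppose the walk is a simple cycle and $s_m\le s_0$. Joining the chain to itself produces a circuit from $i_{\mathcal C}$ with equal end values, contrary to (9).
- Suppose the walk is not simple. Then two positions $p<q<m$ have the same node, and $s_p<s_q$ by induction. Join the part up to $p$ to the part from $q$ onward, and apply induction to this shorter closed chain.

Now fix a node $i\ne\,\Join$. By the claim, the values at its visits increase, and each stretch between successive visits reduces to a simple cycle through $i$. Suppose $K\ge1$ stretches reduce to the same $\mathcal C$. Joining the reduced chains in time order gives a chain that goes $K$ times around $\mathcal C$. It contains $K-1$ consecutive circuits from $i_{\mathcal C}$, so (9) yields

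$$\mu(\mathcal C)\sum_{k=0}^{K-2}\theta(\mathcal C)^k\le B_{\mathcal C}.$$

As in (8), $K\le\tau_{\mathcal C}+1$. Hence $i$ has at most $1+\sum_{\mathcal C\ni i}(\tau_{\mathcal C}+1)$ visits. Summing over $i\ne\,\Join$ proves (6). ∎
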